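\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\F}{\mathbb F}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\ON}{\mathsf O(N)}
\newcommand{\map}{\mathfrak P_n}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Skew}{Skew}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Threshold for Generic Recovery\\
of a Spectral Window from Pointwise Invariants}
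\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real symmetric $N\times N$ family depending on $M$ parameters is usually observed through its lowest $n$ eigenstates only. We ask whether the energies and derivative couplings of these states determine them up to a constant orthogonal change of basis, when the other $k=N-n$ states are hidden. For $n,M\ge3$ and simple observed eigenvalues, we prove that the answer changes at $k=(M-1)(n-1)/2$. Below this threshold, the observed states of a generic smooth family are determined among all such families of the same size. Their quantum geometric tensor is then a universal rational function of the couplings and their derivatives. At and above the threshold, analytic data with generic curvature have a continuum of inequivalent local realizations. One hidden state already rules out unconditional stability in the uniform norm. Below the threshold, recovery of an analytic family in the generic class is H\"older stable on balls under an a priori smoothness bound. For complex frames the corresponding threshold is $(M-1)n/2$.
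\end{abstract}

\section{Introduction}

Parameter-dependent Hamiltonians $H(x)$, $x\in\R^M$, are the basic objects of electronic structure theory and nonadiabatic dynamics, and they are now often fitted to data. A constant change of basis has no physical effect, so one would like to fit them to quantities that do not refer to a basis. Zhou, Chen, Hsu and Ortner \cite{ZCHO} showed that this is possible when all $N$ eigenstates are observed. For a real symmetric family with simple spectrum and connected interaction graph, the eigenvalues and the loop products of the derivative couplings $\langle u_i,\partial_\mu u_j\rangle$ determine $H$ up to a constant orthogonal matrix. The inversion is Lipschitz stable.

An \emph{ab initio} calculation, however, usually returns only the lowest $n$ states. We call these the \emph{window}, and we call the other $k=N-n$ states \emph{hidden}. Section~4 of \cite{ZCHO} leaves open what remains of the gauge class when a family is projected onto fewer states, and what happens to the distance between classes. We study both questions for the projection onto the window.

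The proof for $k=0$ integrates a flat connection. When states are hidden, the couplings within the window have curvature, which is the obstruction to a strictly diabatic basis \cite{Baer,MT}. The window eigenvectors then no longer solve a linear system with known coefficients. Moreover, every set of couplings is locally produced by some sufficiently large family \cite{NR}. It is therefore not clear that window data identify anything beyond themselves.

We show that the answer depends on how $k$ compares with
\begin{equation}\label{eq:kc}
 k_c:=\tfrac12(M-1)(n-1).
\end{equation}
Assume that $n,M\ge3$ and that the $n$ lowest eigenvalues are simple. There are three main results.

First, for $k<k_c$ the window invariants of a generic smooth family determine its $n$ lowest eigenprojectors up to one constant orthogonal matrix (Theorem~\ref{thm:complete}). The competing family has the same size but need not be generic, analytic, or close to the reference. This follows from a reconstruction formula (Theorem~\ref{thm:formula}): the quantum geometric tensor
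\[
 \sum_{a>n}\langle\partial_\mu u_i,u_a\rangle\langle u_a,\partial_\nu u_j\rangle,\qquad i,j\le n,
\]
which is a sum over the hidden states, is a rational function of the window couplings and finitely many of their derivatives. With ten observed states and thirty coordinates, for example, up to 130 states may be hidden.

Second, the threshold is sharp. For $k\ge k_c$, analytic window data with generic curvature are locally produced by a continuum of inequivalent families (Theorem~\ref{thm:sharp}). The smallest exact local surrogate of a generic analytic reference of size $N_\star$ has size $\min\{N_\star,\,n+\lceil k_c\rceil\}$ (Corollary~\ref{cor:size}).

Third, the stability estimate of \cite{ZCHO} fails as soon as one state is hidden, and no modulus of continuity can replace it (Theorem~\ref{thm:flex}). For $k<k_c$ and an analytic reference in the generic class, an a priori smoothness bound restores H\"older stability on balls (Theorem~\ref{thm:stable}).

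A useful comparison is realization theory, where the minimal realization of a linear system is unique up to a change of coordinates \cite{Kalman}. For window data, generic minimal realizations are unique in the same sense below the threshold, and they cease to be locally unique when it is reached.

\medskip\noindent
{\bf Outline.}
Section~\ref{sec:main} sets up the problem and proves the reconstruction formula and the completeness theorem. Section~\ref{sec:ref} treats sharpness, the need for the hypotheses, stability, and complex frames. Section~\ref{sec:concl} lists what remains open. Appendix~\ref{app:related} discusses earlier work and the origin of the ideas used. Appendices~\ref{app:stable} and~\ref{app:complex} contain the remaining proofs.

\medskip\noindent
{\bf Notation.}
The set $\X\subset\R^M$ is open and connected, and $n,M\ge3$ unless stated otherwise. We write $\Sym(N)$, $\Skew(N)$ and $\ON$ for the symmetric, skew-symmetric and orthogonal matrices, and $p=n(n-1)/2$. The symbol $df$ denotes the list $(\partial_\mu f)_{\mu=1}^M$, and $\xi\otimes\omega$ denotes $(\xi_\mu\omega)_{\mu=1}^M$. The jet $j^rf$ is the list of derivatives of $f$ of order at most $r$. The polynomials of degree at most $r$ in $M$ variables form a space of dimension $\pi_r=\binom{r+M}{M}$. A \emph{sign matrix} is a diagonal matrix with diagonal entries $\pm1$.

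\section{Problem Setting and Main Result}\label{sec:main}

\subsection{Window equivalence and invariants}

A family $H\in C^\infty(\X,\Sym(N))$ with $N\ge n$ is \emph{admissible of size $N$} if its $n$ lowest eigenvalues $\lambda_1<\dots<\lambda_n$ are simple at every point. We denote their eigenprojectors by $P_1,\dots,P_n$. Primes mark the objects that belong to a second family $H'$.

\begin{definition}[Window equivalence]
Two admissible families of size $N$ are \emph{window equivalent}, written $H\sim_nH'$, if there is a constant $Q\in\ON$ with
\[
 \lambda_i'(x)=\lambda_i(x),\qquad P_i'(x)=QP_i(x)Q^\top
 \qquad\text{for all }x\in\X,\ i\le n.
\]
\end{definition}

For $N=n$ this is the gauge equivalence of \cite{ZCHO}. For $N>n$ it is the most that window data can determine, since the action of $H$ on the hidden subspace can be changed without affecting them.

A \emph{frame of size $N$} is a smooth map $u$ into $\R^{N\times n}$ with $u^\top u=I$. Its \emph{coupling} is
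\[
 A=(A_\mu)_{\mu=1}^M,\qquad A_\mu:=u^\top\partial_\mu u\in\Skew(n).
\]
On a ball, the ordered window eigenvectors of an admissible family form a frame. It is unique up to $u\mapsto uS$ for a constant sign matrix $S$, under which $A$ becomes $SAS$. The \emph{interaction graph} at $x$ has vertices $1,\dots,n$ and joins $i$ to $j$ if $(A_\mu)_{ij}(x)\neq0$ for some $\mu$.

The \emph{window invariant} $\map(x;H)$ lists $\lambda_1(x),\dots,\lambda_n(x)$ and the loop products
\[
 (A_{\mu_1})_{i_1i_2}(A_{\mu_2})_{i_2i_3}\cdots(A_{\mu_l})_{i_li_1},\qquad 2\le l\le n,
\]
evaluated at $x$. These do not depend on $S$. For compact $K\subset\X$, and families of any two sizes, put
\[
 \Delta_K(H,H'):=\max_{x\in K}\|\map(x;H)-\map(x;H')\|_\infty .
\]
The next lemma is the sign reconstruction of \cite[Theorem~2.1 and Lemma~B.3]{ZCHO}. As there, the proof uses only $O(Mn^2)$ of the products at each point.

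\begin{lemma}[Sign reconstruction]\label{lem:sign}
Let $K\subset\X$ be a closed ball on which the interaction graph of $H$ is connected. There are $C,\delta_0>0$ such that every admissible $H'$ with $\Delta:=\Delta_K(H,H')\le\delta_0$ has an eigenvector frame on $K$ with $\|A'-A\|_{C^0(K)}\le C\Delta$.
\end{lemma}

\begin{proof}
By compactness there is $\kappa>0$ such that, at each $x\in K$, some spanning tree carries on every edge an entry of $A(x)$ of modulus at least $\kappa$. The squares of these entries are recorded. Since any edge signs on a tree come from vertex signs, some $SA'(x)S$ matches these entries to within $\Delta/\kappa$. Every other off-diagonal entry closes a path in the tree to a loop of length at most $n$. Dividing the loop product by the product along the path gives $\|SA'(x)S-A(x)\|_\infty\le C\Delta$.

The closed sets $K_S$ on which this inequality holds therefore cover $K$. If $C\Delta<\kappa$ and $K_S$ meets $K_{\tilde S}$, the tree entries force $\tilde S=\pm S$. As $K$ is connected, one $K_S$ is all of $K$.
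\end{proof}

\subsection{Hidden couplings and curvature}

On a ball, complete a frame to a smooth orthogonal matrix $U=(u,w)$ and write
\begin{equation}\label{eq:MC}
 \Omega_\mu:=U^\top\partial_\mu U=
 \begin{pmatrix}A_\mu&-b_\mu^\top\\ b_\mu&\theta_\mu\end{pmatrix},
 \qquad b_\mu\in\R^{k\times n},\quad\theta_\mu\in\Skew(k).
\end{equation}
Only $A$ is observed. For $k\times n$ matrices $v,z$, define
\[
 \{v,z\}:=v^\top z-z^\top v\in\Skew(n),\qquad
 \beta v:=\bigl(\{v,b_\mu\}\bigr)_{\mu=1}^M .
\]
The two left blocks of the identity $\partial_\mu\Omega_\nu-\partial_\nu\Omega_\mu+[\Omega_\mu,\Omega_\nu]=0$ are the Gauss and Codazzi equations
\begin{gather}
 F_{\mu\nu}:=\partial_\mu A_\nu-\partial_\nu A_\mu+[A_\mu,A_\nu]=\{b_\mu,b_\nu\},\label{eq:gauss}\\
 \partial_\mu b_\nu-\partial_\nu b_\mu+b_\mu A_\nu-b_\nu A_\mu+\theta_\mu b_\nu-\theta_\nu b_\mu=0 .\label{eq:codazzi}
\end{gather}
Thus the curvature $F$ carries information about the hidden couplings $b$. In general this is not enough to find them. For $n=3$, $M=4$ and $k=2<k_c$, the system \eqref{eq:gauss} has 18 equations, while $b$ has 23 degrees of freedom modulo rotations of $w$.

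The quantities we shall reconstruct are the Gram data
\[
 \G(u):=\bigl(J^\top J,\ J^\top\partial_1J,\ \dots,\ J^\top\partial_MJ\bigr),
 \qquad J:=(u,\partial_1u,\dots,\partial_Mu).
\]
They determine the quantum geometric tensor $b_\mu^\top b_\nu=\partial_\mu u^\top\partial_\nu u+A_\mu A_\nu$. When $J$ has full rank they also determine the frame.

\begin{lemma}[Gram data determine the frame]\label{lem:gram}
Let $u$ be a frame of size $N$ for which $J$ has rank $N$ on a closed ball $K$. There is $C$ such that every frame $u'$ of size $N$ satisfies
\[
 \min_{Q\in\ON}\|u'-Qu\|_{C^0(K)}\le C\,\|\G(u')-\G(u)\|_{C^0(K)} .
\]
\end{lemma}

\begin{proof}
Let $\varepsilon$ be the norm on the right. Frames are bounded, so we may assume that $\varepsilon$ is small. Put $Y=J'J^\top(JJ^\top)^{-1}$. The matrices $Y^\top Y$, $Y^\top\partial_\mu Y$ and $Y^\top J'$ are linear in $\G(u')$, with coefficients that depend only on $u$. For $u'=u$ they equal $I$, $0$ and $J$, so in general they differ from these values by $O(\varepsilon)$. The first two estimates give $Y=Q+O(\varepsilon)$ on $K$ for a constant $Q\in\ON$. The third then gives $J'=QJ+O(\varepsilon)$.
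\end{proof}

\subsection{The critical number of hidden states}

A frame consists of $p+kn$ free functions and its coupling consists of $Mp$ functions. So the equation $u^\top du=A$ is overdetermined exactly when $k<k_c$. The symbol of its linearization is
\[
 \Sigma_\xi(\omega,v):=\xi\otimes\omega+\beta v,
\]
where $\omega$ is a skew $n\times n$ matrix and $v$ is a $k\times n$ matrix. The next lemma shows that the symbol behaves as this count suggests.

\begin{lemma}[The generic symbol]\label{lem:symbol}
Let $\K$ be an algebraically closed field of characteristic zero, and let $\Xi\subset\K^M$ be the plane spanned by $e_1,e_2$. The following hold for all $b\in(\K^{k\times n})^M$ outside the zero set of a nonzero polynomial with rational coefficients. If $1\le k<k_c$, then
\begin{enumerate}
\item[(a)] $\Sigma_\xi$ is injective for every $\xi\in\Xi\setminus\{0\}$, and in particular $\beta$ is injective;
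\item[(b)] for every $c\notin\im\beta$ there is $\xi\in\Xi\setminus\{0\}$ with $c\notin\im\Sigma_\xi$;
\item[(c)] if $v^\top b_\mu+b_\mu^\top v=0$ for all $\mu$, then $v=0$.
\end{enumerate}
If $k\ge k_c$, then
\begin{enumerate}
\item[(d)] the map $v\mapsto(\{v,b_\mu\})_{\mu\le M-1}$ is onto $\Skew(n)^{M-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets on which (a), (c) and (d) fail are constructible and defined over $\mathbb Q$. It suffices to show that they have positive codimension, and that (a) implies (b). Put $m=M-1\ge2$.

(a) Call an $m$-tuple $(b_1,\dots,b_m)$ degenerate if there is $v\ne0$ with $\{v,b_\mu\}=0$ for all $\mu\le m$. The matrices $v$ of rank $\rho\ge1$ depend, up to scale, on $\rho(k+n-\rho)-1$ parameters. For each of them, the image of $z\mapsto\{v,z\}$ is $\im(v^\top)\wedge\K^n$, which has dimension $\rho(2n-\rho-1)/2$. The tuples that are degenerate through a matrix of rank $\rho$ therefore have codimension at least
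\[
 \tfrac m2\rho(2n-\rho-1)-\rho(k+n-\rho)+1
 =1+\rho\Bigl(k_c-k+\tfrac12(m-2)(n-\rho)\Bigr).
\]
This integer exceeds $1$, so it is at least $2$.

Regard $b$ as a linear map on $\K^M$. Then $\Sigma_\xi$ is injective exactly when the restriction of $b$ to the hyperplane $\xi^\perp$ is not degenerate. For each $\xi$ this excludes a set of codimension at least two. As $\xi$ runs over the projective line of $\Xi$, the union of these sets has codimension at least one.

(b) Suppose that $c=\xi\otimes\omega(\xi)+\beta v(\xi)$ for every $\xi\in\Xi\setminus\{0\}$. By (a) and Cramer's rule, $\omega$ is a regular function on the punctured plane, hence a polynomial. By uniqueness it is homogeneous of degree $-1$. So $\omega=0$ and $c\in\im\beta$.

(c) The image of $z\mapsto v^\top z+z^\top v$ has the larger dimension $\rho(2n-\rho+1)/2$, so the count in (a) applies again.

(d) By duality, surjectivity fails exactly when $\sum_{\mu\le m}b_\mu\sigma_\mu=0$ for some skew matrices $\sigma_\mu$, not all zero. Let their rows span a space $V$ of dimension $\rho$. Then $\sigma_\mu\in\Lambda^2V$, so such tuples $\sigma$ depend, up to scale, on at most $\rho(n-\rho)+m\rho(\rho-1)/2-1$ parameters. Each imposes $k\rho$ independent conditions on $b$. The codimension is at least
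\[
 1+\rho\Bigl(k-k_c+\tfrac12(m-2)(n-\rho)\Bigr)\ge1 .\qedhere
\]
\end{proof}

\subsection{A reconstruction formula}

\begin{theorem}[Reconstruction]\label{thm:formula}
Let $n,M\ge3$ and $1\le k<k_c$. There are an integer $R\ge1$, a scalar polynomial $\D$ and an array of polynomials $\mathcal N$, depending only on $n,k,M$, such that every frame $u$ of size $n+k$ satisfies
\begin{equation}\label{eq:formula}
 \D(j^RA)\,\G(u)=\mathcal N(j^RA).
\end{equation}
The function $\D(j^RA)$ is nonzero for some frame of this size, and it is unchanged by $A\mapsto SAS$ for every sign matrix $S$.
\end{theorem}

The idea is to study the algebraic variety formed by the jets of all couplings. Two frames with the same coupling parameterize this variety near the same point. We show that the tangent space there determines $\im\beta$, and that the second fundamental form determines the bracket $\{\cdot,\cdot\}$ on $\im\beta$. For $n\ge3$, the only symmetries of the bracket are rotations of the hidden states.

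\begin{proof}
{\it Step 1: Reduction to a uniqueness statement.}
Let $Z$ be a skew $N\times N$ matrix whose upper entries, together with all their formal partial derivatives, are independent indeterminates. Let $\K_0$ be the field of real rational functions in these indeterminates. It carries commuting derivations $\partial_1,\dots,\partial_M$. Put $U=(u,w)=(I-Z)^{-1}(I+Z)$, and define $A,b,\theta,\G$ as above.

Near any point, a completed smooth frame has this form after left multiplication by a constant orthogonal matrix, and that multiplication changes none of $A,b,\theta,\G$. So a polynomial relation among these quantities and their derivatives holds in $\K_0$ if and only if it holds for all smooth frames. In particular, the entries of $b$ are algebraically independent over $\R$.

Let $\F\subset\K_0$ be the subfield generated over $\R$ by the entries of $A$ and their derivatives. It suffices to prove that $\G$ has entries in $\F$. Indeed, if $\D_0(j^RA)\neq0$ is a common denominator, we take for $\D$ the product of $\D_0(j^R(SAS))$ over all sign matrices $S$. No factor is zero in $\K_0$, since $u\mapsto uS$ permutes the frames.

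Suppose that an entry $g$ of $\G$ is not in $\F$. We use a standard construction of differential algebra; see \cite{Kolchin} for background. The ring $\K_0\otimes_\F\K_0$ inherits the derivations. It is reduced because the characteristic is zero. Hence its nonzero element $g\otimes1-1\otimes g$ lies outside some minimal prime $\mathfrak p$. If $a\in\mathfrak p$, then $sa=0$ for some $s\notin\mathfrak p$. This gives $s^2\partial_\mu a=0$, so $\partial_\mu a\in\mathfrak p$. The derivations therefore pass to the quotient by $\mathfrak p$, and to the algebraic closure $\K$ of its fraction field.

The two tensor factors give two embeddings $\K_0\to\K$ that commute with the derivations and agree on $\F$. The images of $U$ are orthogonal matrices over $\K$, which we call $U$ and $U'$. They satisfy
\begin{equation}\label{eq:contra}
 A'=A,\qquad \G(u')\ne\G(u).
\end{equation}
Lemma~\ref{lem:symbol} applies to $b$, since its entries are algebraically independent. We show that \eqref{eq:contra} is impossible.

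\smallskip
{\it Step 2: The common tangent space.}
Put $q=p+kn$ and $r=Mq$. Let $\mathcal I$ be the ideal of real polynomials $\Phi$ that vanish at the point $y=j^rA$. By Step~1, these are the relations satisfied by the $r$-jets of all couplings. Let
\[
 T:=\{\dot y:\ \nabla\Phi(y)\cdot\dot y=0\ \text{ for all }\Phi\in\mathcal I\}.
\]
This is the $\K$-vector space of $\R$-derivations from $\R(y)$ to $\K$, so its dimension is the transcendence degree of $\R(y)$ over $\R$. The relation $u^\top u=I$ leaves $q$ algebraically independent entries of $u$. All entries of $j^{r+1}u$, and hence of $y$, are algebraic over the $(r+1)$-jets of these $q$ entries. Since $\pi_{r+1}/\pi_r=1+M/(r+1)$, we obtain
\begin{equation}\label{eq:dimT}
 \dim T\le q\,\pi_{r+1}<(q+1)\,\pi_r .
\end{equation}

The Taylor map $a\mapsto\hat a=\sum_\alpha(\partial^\alpha a)\,t^\alpha/\alpha!$ is a ring homomorphism from $\K$ to $\K[[t_1,\dots,t_M]]$ that turns $\partial_\mu$ into $\partial/\partial t_\mu$. For power series, $d$ refers to $t$ and jets are taken at $t=0$. Call a series with coefficients in $\Skew(n)^M$ \emph{tangent} if its $r$-jet lies in $T$.

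The relations in $\mathcal I$ hold for the coupling of any orthogonal matrix $W$ of power series in $t$, over any commutative $\R$-algebra. To see this, write $W=W(0)\exp Y$, where $Y$ is skew and $Y(0)=0$. Each relation is then a real polynomial in finitely many coefficients of $Y$. It vanishes for real coefficients, so it vanishes identically.

We apply this over $\K[[\varepsilon]]$ to
\[
 W=\hat U\exp(\varepsilon X),\qquad
 X=\begin{pmatrix}\omega&-v^\top\\ v&0\end{pmatrix},
\]
where $\omega=-\omega^\top$ and $v$ are arbitrary series in $t$. We have
\begin{equation}\label{eq:expand}
 W^\top dW=\hat\Omega+\varepsilon\bigl(dX+[\hat\Omega,X]\bigr)
 +\tfrac{\varepsilon^2}{2}\bigl([dX,X]+[[\hat\Omega,X],X]\bigr)+O(\varepsilon^3).
\end{equation}
The coupling of $W$ is the upper left block. Its first $\varepsilon$-derivative at zero is
\[
 \mathcal L(\omega,v)=d\omega+[\hat A,\omega]+\hat\beta v .
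\]
For $\omega=0$ its second derivative is $\mathcal B(v,v)$, where
\[
 \mathcal B(v,z)=\tfrac12\bigl(\{v,dz\}+\{z,dv\}\bigr)+\mathcal B_0(v,z),
\]
and $\mathcal B_0$ is symmetric and bilinear over $\K[[t]]$. Define $\mathcal L'$ and $\mathcal B'$ in the same way from $U'$. Both variations start at the same jet $y$. Differentiating the relations once and twice in $\varepsilon$ gives two facts.
\begin{enumerate}
\item[(T1)] The series $\mathcal L(\omega,v)$ and $\mathcal L'(\omega,v)$ are tangent.
\item[(T2)] If $\hat\beta v=\hat\beta'v'$, then $\mathcal B(v,v)-\mathcal B'(v',v')$ is tangent.
\end{enumerate}
In (T2) the two curves have the same velocity, so the terms containing the Hessian of $\Phi$ cancel.

\smallskip
{\it Step 3: The tangent space detects $\im\beta$.}
We claim that, for any series $c$,
\begin{equation}\label{eq:test}
 hc\text{ is tangent for all }h\in\K[t]\quad\Longrightarrow\quad c(0)\in\im\beta .
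\end{equation}
Suppose that the hypothesis holds and $c(0)\notin\im\beta$. By Lemma~\ref{lem:symbol}(a,b), there is $\xi$ such that
\begin{equation}\label{eq:inj}
 (\omega,v,s)\longmapsto\xi\otimes\omega+\beta v+s\,c(0)\quad\text{is injective.}
\end{equation}
Put $\ell=\xi\cdot t$. Consider the polynomial triples $(\omega,v,h)$ in which $v$ and $h$ have degree at most $r$, and $\omega$ has degree at most $r+1$ and is divisible by $\ell$. They form a space of dimension $(q+1)\pi_r$. The linear map
\[
 (\omega,v,h)\longmapsto j^r\bigl(\mathcal L(\omega,v)+hc\bigr)
\]
sends this space into $T$. By \eqref{eq:dimT}, its kernel contains a nonzero triple.

Let $j\le r$ be least such that the homogeneous parts $(\omega_{j+1},v_j,h_j)$ of this triple are not all zero. The terms of degree $j$ give
\[
 d\omega_{j+1}+\beta v_j+h_j\,c(0)=0 .
\]
By \eqref{eq:inj}, $\omega_{j+1}\ne0$. Write $\omega_{j+1}=\ell^a\tilde\omega$, where $a\ge1$ and $\ell$ does not divide $\tilde\omega$. Modulo the fixed subspace $\im\beta+\K c(0)$, we have
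\[
 \ell^{a-1}\bigl(a\,\xi\otimes\tilde\omega+\ell\,d\tilde\omega\bigr)\equiv0 .
\]
Cancel $\ell^{a-1}$ and restrict to the hyperplane $\ell=0$. By \eqref{eq:inj}, $\tilde\omega$ vanishes there, so $\ell$ divides it. This contradiction proves \eqref{eq:test}.

\smallskip
{\it Step 4: First variations.}
Let $v\in\K^{k\times n}$, viewed as a series independent of $t$. By (T1), $h\,\hat\beta'v=\mathcal L'(0,hv)$ is tangent for every $h$. So $\beta'v\in\im\beta$ by \eqref{eq:test}. Hence there is a $\K$-linear map $\Theta$ of $\K^{k\times n}$ with
\begin{equation}\label{eq:Theta}
 \beta'=\beta\Theta .
\end{equation}
Applying the Taylor map to the entries gives $\hat\beta'=\hat\beta\hat\Theta$.

\smallskip
{\it Step 5: Second variations.}
By (T2) and polarization, the series
\[
 \mathcal C(v,z):=\mathcal B(\hat\Theta v,\hat\Theta z)-\mathcal B'(v,z)
\]
is tangent for all series $v,z$. Fix $v,z\in\K^{k\times n}$ and put $\Gamma=\{\hat\Theta v,\hat\Theta z\}-\{v,z\}$. For scalar polynomials $f_1,f_2$, the product rule gives
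\[
 \mathcal C(f_1v,f_2z)=\tfrac12(f_1\,df_2-f_2\,df_1)\otimes\Gamma+f_1f_2\,\mathcal C(v,z).
\]
Therefore
\[
 \mathcal C(hv,t_1z)-\mathcal C(ht_1v,z)=h\;e_1\otimes\Gamma
\]
is tangent for every $h$. By \eqref{eq:test}, $e_1\otimes\Gamma(0)\in\im\beta$. Since $\Sigma_{e_1}$ is injective, $\Gamma(0)=0$. We have shown that
\begin{equation}\label{eq:preserve}
 \{\Theta v,\Theta z\}=\{v,z\}\qquad\text{for all }v,z\in\K^{k\times n}.
\end{equation}

\smallskip
{\it Step 6: The map $\Theta$ is a rotation of the hidden states.}
Write $v_i$ for the $i$th column of $v$. For $i\ne j$, the bilinear form $\{v,z\}_{ij}=v_i\cdot z_j-z_i\cdot v_j$ has radical $V_{ij}=\{v:v_i=v_j=0\}$. These radicals intersect in zero. So \eqref{eq:preserve} makes $\Theta$ invertible, and $\Theta$ preserves each $V_{ij}$.

Since $n\ge3$, we can choose distinct $i,j,l$. Then $\Theta$ also preserves $V_{ij}+V_{il}=\{v:v_i=0\}$. It follows that $(\Theta v)_i=O_iv_i$ for some $k\times k$ matrices $O_i$. Now \eqref{eq:preserve} says that $O_i^\top O_j=I$ whenever $i\neq j$. Using three indices again, we see that all $O_i$ equal one orthogonal matrix $O$.

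Equation \eqref{eq:Theta} becomes $\{v,b'_\mu\}=\{Ov,b_\mu\}=\{v,O^\top b_\mu\}$ for all $v$. Thus $b'_\mu=O^\top b_\mu$. We replace $w'$ by $w'O^\top$, which leaves $u'$ unchanged, and obtain $b'=b$.

\smallskip
{\it Step 7: The couplings among the hidden states.}
Put $\delta_\mu=\theta'_\mu-\theta_\mu$. Subtracting the Codazzi equations \eqref{eq:codazzi} of $U$ and $U'$ gives $\delta_\mu b_\nu=\delta_\nu b_\mu$. Consider
\[
 E_{\alpha\mu\nu}:=b_\alpha^\top(\delta_\mu b_\nu)+(\delta_\mu b_\nu)^\top b_\alpha
 =b_\alpha^\top\delta_\mu b_\nu-b_\nu^\top\delta_\mu b_\alpha .
\]
This array is symmetric in $(\mu,\nu)$ and antisymmetric in $(\alpha,\nu)$, so it vanishes. Lemma~\ref{lem:symbol}(c) gives $\delta_\mu b_\nu=0$. Then $\{\delta_\mu z,b_\nu\}=-\{z,\delta_\mu b_\nu\}=0$ for all $z$ and $\nu$, and the injectivity of $\beta$ gives $\delta_\mu=0$.

Hence $\Omega'=\Omega$, and the orthogonal matrix $Q=U'U^\top$ satisfies $\partial_\mu Q=0$. As $u'=Qu$, we get $\G(u')=\G(u)$. This contradicts \eqref{eq:contra}.
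\end{proof}

\subsection{Completeness below the threshold}

\begin{definition}[Regular family]
Let $1\le k<k_c$. An admissible family of size $N=n+k$ is \emph{regular} if
\begin{enumerate}
\item[(R1)] its interaction graph is connected at every point of $\X$;
\item[(R2)] $J$ has rank $N$ at every point, or equivalently $(b_1,\dots,b_M)$ has rank $k$;
\item[(R3)] $\D(j^RA)\ne0$ on a dense subset of $\X$.
\end{enumerate}
\end{definition}

For an analytic family, (R3) holds as soon as $\D(j^RA)\neq0$ at one point.

\begin{theorem}[Completeness]\label{thm:complete}
Let $n,M\ge3$, $1\le k<k_c$ and $N=n+k$. The regular families form a residual subset of the admissible families of size $N$, in the Whitney $C^\infty$ topology. If $H$ is regular and $H'$ is any admissible family of size $N$, then
\[
 H\sim_nH'\quad\Longleftrightarrow\quad
 \map(x;H)=\map(x;H')\ \text{ for all }x\in\X .
\]
\end{theorem}

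\begin{proof}
If $H\sim_nH'$, then $u'=QuS$ on every ball, so the invariants agree. Steps~1 and~2 prove the converse.

{\it Step 1: A gauge on each ball.}
On a closed ball $K\subset\X$, Lemma~\ref{lem:sign} provides frames with $A'=A$. Both satisfy \eqref{eq:formula}. By (R3) and continuity, $\G(u')=\G(u)$ on $K$. Lemma~\ref{lem:gram} gives $u'=Q_Ku$ for a constant $Q_K\in\ON$.

{\it Step 2: Gluing.}
Let the interiors of two balls $K,L$ meet, and put $Y=Q_K^\top Q_L$. On the overlap, $Yu=uS$ for a constant sign matrix $S$. Hence $A=SAS$, and (R1) gives $S=\pm I$. Then $YJ=\pm J$, and (R2) gives $Y=\pm I$. Since $\X$ is connected, conjugation by $Q_K$ does not depend on $K$. Thus $H\sim_nH'$.

{\it Step 3: Genericity.}
For a fixed admissible value $H(x)$, the pair $(A,b)$ depends linearly on $dH(x)$. Every pair occurs, as one sees by taking $\partial_\mu H=[U\Omega_\mu U^\top,H]$. So (R1) and (R2) fail on semialgebraic sets of 1-jets of codimension at least $M(n-1)$ and $nM-k+1$, respectively. Both numbers exceed $M$. By Thom's transversality theorem \cite{GG}, the 1-jets of a residual set of families avoid these sets.

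Now fix $x_0\in\X$ and a polynomial $\Phi(j^rA)$ that does not vanish on all frames of size $N$. The condition that $\Phi\neq0$ at $x_0$, for some choice of signs, is open. To see that it is dense, conjugate $H$ by $\exp(\chi Y)$. Here $\chi$ is a cutoff equal to one near $x_0$, and $Y$ is a skew matrix polynomial of degree at most $r+1$. Up to a constant orthogonal factor, this produces every $(r+1)$-jet of a frame at $x_0$. So the value of $\Phi$ at $x_0$ is a nonzero analytic function of the coefficients of $Y$, and it is nonzero for some arbitrarily small $Y$. Taking $\Phi=\D$ and a countable dense set of points $x_0$ gives (R3).
\end{proof}

\begin{remark}[Crossings inside the window]
Suppose that the hypotheses hold only on a dense, open and connected subset of $\X$, and that $\lambda_n<\lambda_{n+1}$ on all of $\X$ for both families. The compression $\sum_{i\le n}\lambda_iP_i$ is then continuous on $\X$. As in \cite[Corollary~3.1]{ZCHO}, equal invariants on the subset imply that the two compressions are conjugate on all of $\X$ by one constant $Q$.
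\end{remark}

\begin{remark}[Polynomial families]
Suppose in addition that $H$ and $H'$ have polynomial entries, and that the characteristic polynomial of $H$ is irreducible over $\R(x)$. Then equal window invariants give $H'=QHQ^\top$, so the hidden block is recovered too. Indeed, the rows over $\R(x)$ that annihilate the lowest eigenvector form a proper $H$-invariant subspace, which must be zero. The rows of $Q^\top H'Q-H$ belong to this subspace.
\end{remark}

\section{Examples and Refinements}\label{sec:ref}

Section~\ref{sec:sharp} shows that the threshold cannot be raised, and Section~\ref{sec:nec} shows the need for two other hypotheses. Section~\ref{sec:stab} treats stability. Section~\ref{sec:complex} gives the threshold for complex frames.

\subsection{Sharpness of the threshold}\label{sec:sharp}

The next theorem is proved by the classical method of Janet and Cartan \cite{Janet,Cartan}. Its existence statement is of the kind studied by Schlafly \cite{Schlafly}. We include a proof because we need the exact range $k\ge k_c$ and the freedom in the solution.

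\begin{theorem}[Non-uniqueness at and above the threshold]\label{thm:sharp}
Let $n,M\ge3$ and $k\ge k_c$. There is a nonzero polynomial $\mathcal E$ in the components of the curvature with the following property. Let $\lambda_1<\dots<\lambda_n$ and $A_1,\dots,A_M\in\Skew(n)$ be real-analytic near $x_0$, with $\mathcal E(F(x_0))\ne0$. Then there is a continuum of admissible analytic families of size $n+k$, each defined near $x_0$, with these window energies and couplings. No two of them are window equivalent on any neighbourhood of $x_0$.
\end{theorem}

\begin{proof}
Take $x_0=0$.

{\it Step 1: The Gauss equation at one point.}
Treat the entries of $b$ as real indeterminates and define $F$ by \eqref{eq:gauss}. By Lemma~\ref{lem:symbol}(d), the linear map $b_j\mapsto(F_{j\mu})_{\mu<j}$ is onto over the field $\R(b_1,\dots,b_{j-1})$. Its components, together with suitable entries $z_j$ of $b_j$, are therefore linear coordinates for $b_j$.

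By induction on $j$, the $Mkn$ entries of $b$ are real rational functions of the $Mkn$ quantities $(F,z)$. These quantities are thus algebraically independent. Fix a real value of $z$ for which neither the denominators nor a maximal minor of the map in Lemma~\ref{lem:symbol}(d) vanish identically in $F$. Let $\mathcal E(F)$ be the product of the denominators and the numerator of that minor. If $\mathcal E(F(0))\neq0$, we obtain a real $b^0$ that satisfies Lemma~\ref{lem:symbol}(d) and $\{b^0_\mu,b^0_\nu\}=F_{\mu\nu}(0)$.

{\it Step 2: Adding one variable at a time.}
We construct an analytic orthogonal matrix $U=(u,w)$ near zero in $\R^j\times\{0\}$ such that
\[
 u^\top\partial_\mu u=A_\mu,\qquad b_\mu(0)=b_\mu^0\qquad(\mu\le j),
\]
where $b_\mu=w^\top\partial_\mu u$. Starting from $U(0)=I$, we pass from $j-1$ to $j$ variables by solving
\begin{equation}\label{eq:CK}
 \partial_jU=U\begin{pmatrix}A_j&-V^\top\\V&0\end{pmatrix}.
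\end{equation}
For $j=1$, take $V=(1+\sigma x_1)b_1^0$, where $\sigma\in\R$ is arbitrary. For $j\ge2$, surjectivity at $b^0$ provides an analytic function $V(x,b_1,\dots,b_{j-1})$ near $(0,b^0)$ with
\[
 \{V,b_\mu\}=F_{j\mu}(x)\quad(\mu<j),\qquad V(0,b^0)=b^0_j .
\]
The right side of \eqref{eq:CK} is then analytic in $x$, $U$ and $\partial_1U,\dots,\partial_{j-1}U$. The Cauchy--Kovalevskaya theorem gives a local solution with the prescribed values on $x_j=0$. It stays orthogonal because the last factor in \eqref{eq:CK} is skew.

Let $\tilde A=u^\top du$. Then $\tilde A_j=A_j$ and $b_j=V$. By \eqref{eq:gauss}, the curvatures of $\tilde A$ and $A$ have the same $(j,\mu)$ components, that is,
\[
 \partial_j(\tilde A_\mu-A_\mu)+[A_j,\tilde A_\mu-A_\mu]=0\qquad(\mu<j).
\]
The difference vanishes on $x_j=0$, so it vanishes identically. This completes the induction.

{\it Step 3: The families are inequivalent.}
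Set
\[
 H=u\,\diag(\lambda_1,\dots,\lambda_n)\,u^\top+(\lambda_n+1)(I-uu^\top).
\]
On the $x_1$-axis,
$\|\partial_1u\|_F^2=\|A_1\|_F^2+(1+\sigma x_1)^2\|b_1^0\|_F^2$, and $b^0_1\ne0$ by surjectivity. Window equivalence preserves this function. Different values of $\sigma$ therefore give inequivalent families.
\end{proof}

By Step~1, $\mathcal E(F)$ does not vanish on all frames of size $n+k$. So for $k\ge k_c$, the window of an analytic family with generic 1-jet at $x_0$ is not determined near $x_0$ by its invariants.

\begin{corollary}[The smallest exact surrogate]\label{cor:size}
Let $n,M\ge3$ and $N_\star>n$. There is an open dense set of admissible jets of some finite order with the following property. Let $H_\star$ be an analytic family of size $N_\star$ whose jet at $x_0$ lies in this set. Then the least size of a smooth admissible family with the same window invariants near $x_0$ is
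\[
 \min\{N_\star,\ n+\lceil k_c\rceil\}.
\]
\end{corollary}

\begin{proof}
Each condition imposed below is open and dense, by Step~3 of the proof of Theorem~\ref{thm:complete}. We require the interaction graph to be connected at $x_0$. By Lemma~\ref{lem:sign}, a surrogate then has a frame with the same coupling $A$ near $x_0$. Appending zero rows enlarges a frame without changing its coupling.

If $N_\star-n<k_c$, we also require that $J$ has rank $N_\star$ and $\D\neq0$ at $x_0$. A smaller surrogate, enlarged to size $N_\star$, would have $J'^\top J'=J^\top J$ at $x_0$ by \eqref{eq:formula}. This is impossible because $J'$ has smaller rank.

If $N_\star-n\ge k_c$, put $k=\lceil k_c\rceil-1$. Then $p+kn<Mp$, so $(p+kn)\pi_{r+1}<Mp\,\pi_r$ for large $r$. The count that gave the first inequality in \eqref{eq:dimT} yields a nonzero polynomial $\Phi(j^rA)$ that vanishes on all frames of size at most $n+k$. Let $\mathcal E$ be the polynomial of Theorem~\ref{thm:sharp} for $\lceil k_c\rceil$ hidden states. The same theorem, applied with $N_\star-n$ hidden states to polynomial $A$, shows that frames of size $N_\star$ realize a dense set of jets $j^rA$. We may therefore require $\Phi\mathcal E\ne0$ at $x_0$. Then size $n+\lceil k_c\rceil$ is possible and smaller sizes are not.
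\end{proof}

\subsection{Necessity of the other hypotheses}\label{sec:nec}

\begin{example}[The competitor must not be larger]
Let $u$ be a frame of size $N$ whose last row $u^{(N)}$ is not identically zero. For a smooth function $\phi$, define the $(N+1)\times N$ matrix
\[
 \Psi=\begin{pmatrix}I_{N-1}&0\\0&\cos\phi\\0&\sin\phi\end{pmatrix}.
\]
Then $\Psi^\top\Psi=I$ and $\Psi^\top d\Psi=0$, so $u'=\Psi u$ has the same coupling as $u$. However,
\[
 \|\partial_\mu u'\|_F^2=\|\partial_\mu u\|_F^2+(\partial_\mu\phi)^2|u^{(N)}|^2 .
\]
A model with one more state than the reference thus fits the window data exactly in infinitely many inequivalent ways, even below the threshold.
\end{example}

\begin{example}[Two observed states are not enough]
Let $n=2$ and $k\ge1$. The coupling is the pullback of the one-form $u_1\cdot du_2$ on the manifold of orthonormal pairs in $\R^N$. This is a connection form on a circle bundle over the Grassmannian of oriented planes, and its curvature is symplectic. Every Hamiltonian diffeomorphism of the Grassmannian lifts to a map that preserves the one-form. Composing a frame with such a lift preserves $A$. If the window plane is not constant, we can choose the diffeomorphism to change the principal angles between two of its values. The resulting family is then not window equivalent to the original one.
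\end{example}

\subsection{Well-posedness on compact subsets}\label{sec:stab}

For admissible families of the same size and a closed ball $K\subset\X$, define
\[
 \dist_K(H,H'):=\min_{Q\in\ON}\ \max_{x\in K,\ i\le n}
 \Bigl(|\lambda'_i(x)-\lambda_i(x)|+\|P'_i(x)-QP_i(x)Q^\top\|_F\Bigr).
\]
For $k=0$, the distance between gauge classes is at most $C\Delta_K$ when $\Delta_K$ is small, with no a priori bound on the competitor \cite[Theorem~3.1]{ZCHO}. With a hidden state, a small discrepancy places no restriction on the eigenvectors in the uniform norm. The proof adapts the oscillatory construction of Nash \cite{Nash}.

\begin{theorem}[Instability]\label{thm:flex}
Let $H_0$ be admissible of size $N\ge n+1$. Let $H_\star$ be admissible of any size, with the same $n$ lowest eigenvalues as $H_0$. For every closed ball $K\subset\X$ there are admissible families $H_m$ of size $N$, defined near $K$, such that
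\[
 \|H_m-H_0\|_{C^0(K)}\to0,\qquad\Delta_K(H_\star,H_m)\to0 .
\]
\end{theorem}

\begin{proof}
Let $U$ be a completed frame near $K$. Fix $i<j\le n$, a direction $\mu$ and a smooth function $a$. For large $\tau$, let $v$ be the $k\times n$ matrix whose only nonzero entries are
\[
 v_{1i}=2\tau^{-1/2}a(x)\cos(\tau x_\mu),\qquad
 v_{1j}=\tau^{-1/2}\sin(\tau x_\mu).
\]
Put $X=\left(\begin{smallmatrix}0&-v^\top\\v&0\end{smallmatrix}\right)$. Both $|X|$ and $|X|^2|dX|$ are $O(\tau^{-1/2})$. Hence $Ue^X=U+O(\tau^{-1/2})$. Expanding as in \eqref{eq:expand}, the coupling of $Ue^X$ is
\[
 A+\tfrac12\{v,dv\}+O(\tau^{-1/2})
 =A+a\;e_\mu\otimes(e_ie_j^\top-e_je_i^\top)+O(\tau^{-1/2}).
\]
So one entry of the coupling can be changed at will, with arbitrarily small uniform errors in the frame and in the coupling.

Start from a completed frame $U_0$ of $H_0$ and correct the $Mp$ entries in turn, choosing each $\tau$ after the previous one. This gives $U_m\to U_0$ uniformly, with couplings that converge uniformly to the coupling of $H_\star$. Set $H_m=U_mU_0^\top H_0U_0U_m^\top$.
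\end{proof}

Two consequences follow by taking $H_0$ diagonal. With $N=n+1$, the window invariants of any admissible reference can be approximated uniformly using a single hidden state, although an exact fit may need $\lceil k_c\rceil$ of them. With $H_\star$ regular of size $N$, we have $\Delta_K(H_\star,H_m)\to0$ while $\dist_K(H_\star,H_m)$ tends to a positive limit. A stability estimate must therefore exclude rapid oscillation.

\begin{theorem}[Conditional stability]\label{thm:stable}
Let $n,M\ge3$ and $1\le k<k_c$. Let $H$ be regular of size $N=n+k$, and let $K\subset\X$ be a closed ball. Suppose that at each point of $K$ some derivative of $\D(j^RA)$ of order at most $l$ is nonzero. For every integer $s>R$ and every $B>0$, there is $C$ such that
\[
 \dist_K(H,H')\le C\,\Delta_K(H,H')^{\gamma},\qquad\gamma=\frac{1-R/s}{l+1},
\]
for all admissible $H'$ of size $N$ with $\|u'\|_{C^{s+1}(K)}\le B$ and $\Delta_K(H,H')\le1$.
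\end{theorem}

Appendix~\ref{app:stable} contains the proof. A finite $l$ exists whenever $H$ is regular and analytic. On a ball where $\D(j^RA)$ has no zero we may take $l=0$, and the exponent then tends to one as $s\to\infty$.

\subsection{Complex frames}\label{sec:complex}

A \emph{complex frame} is a smooth map $u$ into $\C^{N\times n}$ with $u^\dagger u=I$. Its coupling $A=u^\dagger du$ is the non-Abelian Berry connection. We define $\G$ with adjoints in place of transposes. Here we take $A$ itself as the datum.

\begin{theorem}[The complex threshold]\label{thm:complex}
Let $n\ge2$, $M\ge3$ and $N=n+k$.
\begin{enumerate}
\item[(i)] If $1\le k<(M-1)n/2$, an identity of the form \eqref{eq:formula} holds for all complex frames of size $N$. The polynomials are in the real and imaginary parts of $j^RA$, and $\D$ is nonzero for some frame. On a ball, a frame that satisfies {\rm(R2)} and {\rm(R3)} is determined by $A$ up to a constant unitary matrix, among all complex frames of size $N$.
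\item[(ii)] If $k\ge(M-1)n/2$, let $A$ be analytic and skew-Hermitian, with curvature at $x_0$ outside a fixed proper real algebraic set. Then $A$ is the coupling of a continuum of analytic complex frames of size $N$ near $x_0$, no two of which differ by a constant unitary matrix.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:complex}. For $M=3$ the condition in (i) reads $k<n$. For a generic three-dimensional band structure with at least two occupied bands and fewer empty bands than occupied ones, the Berry connection of the occupied bands thus determines their quantum metric.

\section{Conclusion}\label{sec:concl}

For $n,M\ge3$, the energies and loop products of a simple spectral window generically determine that window up to a constant gauge when fewer than $(M-1)(n-1)/2$ states are hidden. From that number on, they fail to do so locally for generic analytic families. The same number gives the size of the smallest exact local surrogate of a large generic analytic reference. A loss built from window invariants needs a smoothness constraint on the model to be stable, and exact fits are not unique if the model is larger than the reference.

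The results have three limitations. First, the proof of Theorem~\ref{thm:formula} does not give explicit values of $R$, $\D$ or $\mathcal N$. In particular, we do not know whether structured classes, such as finite-range tight-binding models, contain regular families.

Second, non-uniqueness at and above the threshold is proved locally and for analytic data. We have not treated its global or smooth versions.

Third, the case $M=2$ is not covered. There the symbol $\Sigma_\xi$ has a kernel for every $\xi$, and a different argument is needed.

\appendix

\section{Relation with existing work}\label{app:related}

\subsection{Full spectral data and diabatic representations}

The case $k=0$ is due to Zhou, Chen, Hsu and Ortner \cite{ZCHO}. The loop products, the sign reconstruction and the gluing of local gauges are taken from their paper. The vanishing of $F$ is the curl condition for a strictly diabatic basis of the window, and its failure for a truncated set of states is classical \cite{Baer,MT}. Theorem~\ref{thm:formula} uses this failure as a source of information about the omitted states. The non-Abelian quantum geometric tensor, and invariants of configurations of subspaces, are discussed in \cite{BTS,Avdoshkin}.

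\subsection{Universal connections}

Narasimhan and Ramanan \cite{NR} proved that every connection is induced by a frame of sufficiently large size. Schlafly \cite{Schlafly} gave necessary conditions and sufficient conditions on the dimensions for the local problem. The methods of Nash were applied to connection-inducing maps by Gromov and D'Ambra \cite{Gromov,DAmbra}. Tapp \cite{Tapp} relates the geometry of the inducing map to that of the connection.

The existence argument and the jet count in Section~\ref{sec:sharp}, and the construction in Theorem~\ref{thm:flex}, belong to this tradition. We claim no novelty for those methods. The main contribution here is uniqueness, with a rational formula, throughout the overdetermined range. We are not aware of an earlier result of this kind for connections.

\subsection{Rigidity}

Classical rigidity theorems for submanifolds solve the Gauss equation at each point \cite{Allendoerfer,BBG}. In our setting, that approach can succeed for generic $b$ only if
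\[
 knM-\binom k2\le\binom n2\binom M2 .
\]
For large $n$ and $M$ this stops near $k=(1-1/\sqrt2)\,nM$, whereas $k_c$ is close to $nM/2$.

The principle that two preimages of a generic point see the same tangent space comes from Connelly's work on globally rigid frameworks \cite{Connelly}. It also underlies identifiability results for secant varieties \cite{CC}. We apply it to jets and then compare second variations, using \eqref{eq:test} to extract pointwise information at both orders.

\section{Proof of Theorem~\ref{thm:stable}}\label{app:stable}

Write $\Delta=\Delta_K(H,H')$. Constants may depend on $H,K,l,s,B$. Since $\dist_K(H,H')$ is bounded when $\Delta\le1$, we may assume that $\Delta$ is small.

{\it Step 1: Derivatives of the couplings.}
By Lemma~\ref{lem:sign}, we can choose signs so that $\|A'-A\|_{C^0(K)}\le C\Delta$. Both couplings are bounded in $C^s(K)$. The interpolation inequality
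$\|f\|_{C^R}\le C\|f\|_{C^0}^{1-R/s}\|f\|_{C^s}^{R/s}$ gives
\[
 \delta:=\|A'-A\|_{C^R(K)}\le C\Delta^{1-R/s}.
\]

{\it Step 2: The Gram data.}
Put $D=\D(j^RA)$ and $D'=\D(j^RA')$. Subtracting the two instances of \eqref{eq:formula} gives
\[
 D\,\bigl(\G(u')-\G(u)\bigr)=\mathcal N(j^RA')-\mathcal N(j^RA)-(D'-D)\,\G(u').
\]
Hence $|D|\,|\G(u')-\G(u)|\le C\delta$ on $K$.

Let $x\in K$ and let $\eta>0$ be small. The set of points of $K$ within distance $\eta$ of $x$ contains a ball of radius $\eta/2$. By compactness, the Taylor polynomial of $D$ of degree $l$ at $x$ has a coefficient whose modulus is bounded below uniformly in $x$. After rescaling, equivalence of norms on polynomials shows that this polynomial has modulus at least $c\eta^l$ somewhere in that ball. The Taylor remainder is $O(\eta^{l+1})$, so $|D|\ge c\eta^l/2$ at the same point.

The functions $\G(u)$ and $\G(u')$ are uniformly Lipschitz, because $s+1\ge3$. Therefore
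\[
 \|\G(u')-\G(u)\|_{C^0(K)}\le C\bigl(\eta+\delta\eta^{-l}\bigr).
\]
Choosing $\eta=\delta^{1/(l+1)}$, or letting $\eta\to0$ if $\delta=0$, bounds the left side by $C\Delta^\gamma$.

{\it Step 3: The projectors.}
Lemma~\ref{lem:gram} gives $Q\in\ON$ with $\|u'-Qu\|_{C^0(K)}\le C\Delta^\gamma$. The same bound follows for each $P_i'-QP_iQ^\top$. The eigenvalues differ by at most $\Delta\le\Delta^\gamma$. \qed

\section{Proof of Theorem~\ref{thm:complex}}\label{app:complex}

We regard complex matrices as real vectors, replace transposes by adjoints, and set $\{v,z\}=v^\dagger z-z^\dagger v$. The dimensions $p$ and $kn$ become $n^2$ and $2kn$. With $m=M-1$, the critical value is $k_c^\C=mn/2$.

Over an algebraically closed field $\K\supset\R$, matrices have entries in $\K\otimes_\R\C\cong\K\times\K$, and conjugation exchanges the two factors. So $v$ and $v^\dagger$ become independent matrices over $\K$. Only two parts of the argument use more than the formal properties of the transpose. They are the dimension counts in Lemma~\ref{lem:symbol} and Step~6 of the proof of Theorem~\ref{thm:formula}.

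{\it The dimension counts.}
Let $v$ and $v^\dagger$ have ranks $\rho$ and $\tau$, not both zero. Up to scale, such pairs depend on $\rho(k+n-\rho)+\tau(k+n-\tau)-1$ parameters. For either sign, the image of $(z,z^\dagger)\mapsto v^\dagger z\pm z^\dagger v$ has dimension $n(\rho+\tau)-\rho\tau$. The degenerate $m$-tuples therefore have codimension at least
\[
 1+(\rho+\tau)(k_c^\C-k)+\zeta,\qquad
 \zeta:=(m-2)\Bigl(\tfrac n2(\rho+\tau)-\rho\tau\Bigr)+(\rho-\tau)^2\ge0 .
\]
For $k<k_c^\C$ this integer is at least two. Parts (a), (b) and (c) follow as before.

Surjectivity fails when there are $n\times n$ matrices $\sigma_\mu$, not all zero, with $\sum b_\mu\sigma_\mu=0$ and $\sum\sigma_\mu b_\mu^\dagger=0$. Let their rows and their columns span spaces of dimensions $\rho$ and $\tau$. Up to scale, such tuples depend on at most $\rho(n-\rho)+\tau(n-\tau)+m\rho\tau-1$ parameters. Each imposes $k(\rho+\tau)$ conditions. The codimension is at least $1+(\rho+\tau)(k-k_c^\C)+\zeta$, which proves (d) for $k\ge k^\C_c$.

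{\it The symmetries of the bracket.}
Write $v_j$ for the $j$th column of $v$ and $v_i^\dagger$ for the $i$th row of $v^\dagger$. For all $i,j$, including $i=j$, the form $\{v,z\}_{ij}=v_i^\dagger z_j-z_i^\dagger v_j$ has radical $\{v_i^\dagger=0,\ v_j=0\}$. A map $\Theta$ that preserves the bracket is invertible and preserves these radicals. Since $n\ge2$, sums of two radicals give each of the subspaces $\{v_j=0\}$ and $\{v_i^\dagger=0\}$.

Hence $\Theta$ acts by $v_j\mapsto O_jv_j$ and $v^\dagger_i\mapsto v_i^\dagger\tilde O_i$, with $\tilde O_iO_j=I$ for all $i,j$. So all $O_j$ equal one matrix $O$, and $\tilde O_i=O^{-1}$. This is left multiplication by a unitary matrix over $\K\otimes_\R\C$, as Step~6 requires.

With these two replacements, and with $Z$ skew-Hermitian in Step~1, the proofs of Theorem~\ref{thm:formula} and Lemma~\ref{lem:gram} give (i). The proof of Theorem~\ref{thm:sharp} gives (ii). \qed

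\end{document}
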